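# Small demonstration environments for maxmin learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A maxmin learner watches an $\epsilon$-optimal expert in one MDP and acts in another. We ask how small the first MDP can be if it must serve, up to a constant factor, as well as any MDP could, for all rewards and all deployment environments. Let $\Lambda=\log(1/\epsilon)$, let $H$ be the effective horizon, and fix the number of features. With stochastic transitions, size $\Omega(\Lambda+\Lambda^2/H)$ is necessary. This is tight when $H\ge\Lambda^{\Omega(1)}$, and size polynomial in $\Lambda$ suffices even at a fixed discount factor. With deterministic transitions, the answer is $2^{\Theta(\sqrt\Lambda+\Lambda/\log(H\Lambda))}$ at every horizon. Our construction also lowers the weight length in the classical lower bound for parametric shortest paths from $O(\log^3 n)$ bits to the optimal $O(\log^2 n)$.

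## 1 Introduction

An expert's behavior constrains a reward function that may be hard to write down. Huang, Wu, Precup and Cai [1] collect all linear rewards under which the expert is $\epsilon$-optimal, and compute the policy whose worst value over this set is largest. Their expert need not work in the environment where the agent is deployed. In one of their experiments, a demonstration in a $10\times10$ gridworld guides an agent in a $50\times50$ one.

How far can this be pushed? Suppose we build the demonstration MDP once, knowing neither the reward nor the deployment MDP, and observe one $\epsilon$-optimal policy in it. With $k$ unknown weights, the best worst-case regret that we can guarantee for the maxmin policy is $\Theta(\sqrt{k\epsilon})$ (Theorem 1). We call a demonstration MDP *universal* if it attains this rate, and ask for the smallest one.

Our main results answer this for stochastic transitions (Theorem 2) and deterministic transitions (Theorem 3). Write $\Lambda=\log(1/\epsilon)$ and $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. For fixed $k$, the smallest number of state-action pairs is as follows.

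| Transitions | $\gamma$ fixed | $H=\Lambda^\delta$, fixed $0<\delta\le1$ | $\gamma$ chosen freely |
|---|---|---|---|
| Stochastic | $\Omega(\Lambda^2)$ and $O(\Lambda^{2+9/\log H})$ | $\Theta(\Lambda^{2-\delta})$ | $\Theta(\Lambda)$ |
| Deterministic | $2^{\Theta(\Lambda/\log\Lambda)}$ | $2^{\Theta(\Lambda/\log\Lambda)}$ | $2^{\Theta(\sqrt\Lambda)}$ |

The main difficulty is discounting. A chain of $\Lambda$ decisions can make an exact expert reveal $\Lambda$ bits of a weight. At fixed $\gamma$, however, the chain shrinks the stakes by a power of $\epsilon$, so an $\epsilon$-optimal expert can afford large mistakes. We restore the stakes by a recursive amplification step. A maximal function argument shows that the roughly quadratic cost of this recursion is unavoidable.

### 1.1 Related Work

The closest work on reward learning is by Amin, Jiang and Singh [2]. They identify a reward to accuracy $\eta$ from an exactly optimal expert, using $O(\log(1/\eta))$ adaptively chosen tasks of size $O(k)$ each. For a long enough horizon, Theorem 2 does this with one fixed task of size $O(k\log(k/\eta))$, and it tolerates as much suboptimality as any single task can, up to a constant. Kleine Buening et al. [3] and Villin et al. [4] select environments from a given family, and the latter bound the number of trajectories needed from an entropy-regularized expert. Poiani et al. [5] and Kim et al. [6] study the rewards consistent with suboptimal experts in a given MDP. We know of no earlier bounds on the size of a universal environment.

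It is well known that a strongly convex value function forces nearly optimal behavior to reveal preferences. This underlies the quadratic scoring rule [7] and strong truthfulness [8]. Theorem 1 applies that principle and serves only as our benchmark. Listing a discretized scoring rule as a menu takes size polynomial in $1/\epsilon$.

Repeated folding approximates conics in logarithmic size, both in linear programs [9] and in neural networks [10]. Related constructions exist for monotone circuits [11] and for input convex maxout networks [12]. Our upper bound for $H\ge\Lambda$ adapts this idea, using de Casteljau subdivision [13]. These models have no discount, and the amplification step and the $\Lambda^2/H$ lower bound appear to be new.

Deterministic MDPs are closely related to parametric shortest paths. Our deterministic lower bound uses Gusfield's halving argument [14]. Our construction borrows the three-copy layout of Carstensen [15] and Mulmuley and Shah [16]; see also [17]. Those works produce many breakpoints, whereas we need breakpoints that are evenly spaced and equally sharp. We obtain them from different weights, based on a variance identity.

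**Paper Organization:** Section 2 sets up the problem, and Section 3 determines the best possible regret. Sections 4 and 5 treat stochastic and deterministic environments. The longer proofs are in the supplementary material.

## 2 Preliminary

An MDP without rewards has finitely many states, a nonempty finite set of actions at each state, transition probabilities, an initial distribution $D$, and a discount factor $\gamma\in[1/2,1)$. Its *size* is its number of state-action pairs. It is *deterministic* if each action has one successor; $D$ may still be random. Policies may be randomized and history dependent. We write $\log$ for the base-2 logarithm.

**Features and rewards** Each state has a feature vector $\phi(s)\in\mathbb R_{\ge0}^{k+1}$ with $\|\phi(s)\|_1\le1$. This covers the terrain indicators of [1] and their mixtures. The unit vectors are $\mathbf e_0,\dots,\mathbf e_k$. The reward is $w\cdot\phi(s)$, where
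$$w\in W=\{1\}\times[-1,1]^k.$$
Feature $0$ is a goal of known value. It fixes the unit of reward, without which $w=0$ would be consistent with every expert.

We normalize the feature vector of a policy as $\Psi(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^t\phi(s_t)$. The optimal value is $h(w)=\max_\pi w\cdot\Psi(\pi)$, and $V_s(w)$ is the optimal value from state $s$.

**Maxmin learning** As in [1], an expert policy $\pi_E$ in the demonstration MDP $M$ defines the polytope
$$P_R=\{w\in W:\ w\cdot\Psi(\pi_E)\ge h(w)-\epsilon\}.$$
In a deployment MDP, the agent chooses a policy whose feature vector $\mu$ maximizes $\min_{w\in P_R}w\cdot\mu$. Its *regret* is its suboptimality there under the true weights $w^*\in P_R$. Let $\mathrm{Reg}(M,\epsilon)$ be the supremum of the regret over $\pi_E$, $w^*$, deployment MDPs and maxmin policies.

**Definition 1 (Universal MDP).** $M$ is *universal* for $\epsilon$ if $\mathrm{Reg}(M,\epsilon)\le100\sqrt{k\epsilon}$.

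Any larger constant gives the same results. Our constructions work for all $0<\epsilon\le1/2$. In Theorems 2 and 3 we assume $\epsilon\le\min\{\epsilon_0,k^{-2}\}$ for a small absolute constant $\epsilon_0$, and all implied constants there are absolute.

## 3 Diameter of the Consistent Reward Polytope

**Theorem 1.** *Let $0<\epsilon\le1/2$. Every demonstration MDP has $\mathrm{Reg}(M,\epsilon)\ge\frac1{32}\min\{1,\sqrt{k\epsilon}\}$. For every $\gamma$, some demonstration MDP has $\mathrm{Reg}(M,\epsilon)\le81\sqrt{k\epsilon}$.*

We first reduce regret to geometry. Let $A=A(M,\epsilon)$ be the largest value of $\|w-w'\|_\infty$ over pairs $w,w'\in W$ that share an $\epsilon$-optimal policy. This is the largest possible diameter of $P_R$.

**Lemma 1.** $A/16\le\mathrm{Reg}(M,\epsilon)\le A$.

*Proof.* In the deployment MDP, let $\hat\mu$ be maxmin and let $\mu^*$ be optimal for $w^*$. Then
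$$w^*\cdot\hat\mu\ge\min_{w\in P_R}w\cdot\hat\mu\ge\min_{w\in P_R}w\cdot\mu^*\ge w^*\cdot\mu^*-A.$$

Conversely, let $w,w'$ share an expert and satisfy $|w_i-w_i'|=A$. Put $\bar w_i=(w_i+w_i')/2$. From a start state with zero features, offer a choice between two absorbing states with features $(\mathbf e_0+\mathbf e_i)/2$ and $(1+\bar w_i)\mathbf e_0/2$. The two choices differ in value by $\gamma A/4$, with opposite signs under $w$ and $w'$. Every policy therefore loses at least $\gamma A/8\ge A/16$ under one of them. $\square$

The second half of this proof applies to any learning rule, and so do all our lower bounds.

For upper bounds, we make $h$ nearly quadratic. Put $z_i=(1+w_i)/2\in[0,1]$.

**Lemma 2.** *Let $F(w)$ be an affine function plus $\frac Gk\sum_{i=1}^k z_i^2$, where $G\ge e^{-6}$. If $0\le F-h\le G\epsilon$ on $W$, then $A\le81\sqrt{k\epsilon}$.*

*Proof.* Let $w,w'$ share an $\epsilon$-optimal policy. Evaluating this policy at their midpoint $\bar w$ gives $h(w)+h(w')-2h(\bar w)\le2\epsilon$. Hence
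$$\frac G{8k}\|w-w'\|_2^2=F(w)+F(w')-2F(\bar w)\le2\epsilon(1+G).$$
The claim follows from $16(1+e^6)<81^2$. $\square$

For lower bounds, we restrict to an *axis line*: one weight $w_i=x$ varies, and the other unknown weights are fixed in $[-1,1]$. On this line, $V_s(x)$ is convex, piecewise linear and nondecreasing on $\mathbb R$. Put $\sigma_s=V_s(1)-V_s(0)$. All subgradients of $V_s$ at points of $[-1,0]$ lie in $[0,\sigma_s]$.

**Lemma 3.** *For any numbers $c_s\ge0$, some axis line satisfies $\sum_s c_s\sigma_s\le\frac2k\sum_s c_s$.*

*Proof.* Choose $i$ and the other weights uniformly at random. The gradient of $V_s$ is almost everywhere nonnegative, with $\ell_1$-norm at most $1$. Therefore
$$\mathbb E\sigma_s\le\mathbb E[V_s(1)-V_s(-1)]=\frac2k\,\mathbb E_{w\in W}\sum_{i=1}^k\partial_iV_s(w)\le\frac2k.\qquad\square$$

On an axis line, let $\pi_y$ be a deterministic stationary policy that is optimal at every state for the parameter $y$, with ties broken in a fixed order. Its slope $\psi(y)=\Psi(\pi_y)_i$ is a subgradient of $h$ at $y$, so $\psi$ is nondecreasing. The suboptimality of $\pi_y$ at $x\ge y$ is
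$$\rho(y,x)=\int_y^x(\psi(u)-\psi(y))\,du.$$
If $\ell>A$, then $\rho(y,y+\ell)>\epsilon$. Thus
$$\psi(y+\ell)-\psi(y)>\epsilon/\ell\qquad\text{whenever }[y,y+\ell]\subseteq[-1,0].\tag{1}$$

*Proof of Theorem 1:* Suppose $A<\ell\le1$, and apply Lemma 3 with $c_s=D(s)$. On the resulting line, $0\le\psi\le2/k$ throughout $[-1,0]$. By (1),
$$2/k\ge\lfloor1/\ell\rfloor\,\epsilon/\ell\ge\epsilon/(2\ell^2).$$
Hence $A\ge\min\{1,\sqrt{k\epsilon}/2\}$, and Lemma 1 gives the lower bound. For the upper bound, Section 4.1 constructs an MDP that satisfies the hypothesis of Lemma 2. $\square$

By Lemma 1, under the assumptions of Theorems 2 and 3, every universal MDP satisfies
$$A\le1600\sqrt{k\epsilon}\le1600\,\epsilon^{1/4},\qquad \log(2/A)\ge\Lambda/5.\tag{2}$$

## 4 Demonstrations using a Stochastic MDP

**Theorem 2.** *For every $\gamma\in[1/2,1)$, there is a universal MDP of size*
$$O\!\left(k\Lambda+k\,\Lambda^{2+9/\log H}/H\right)$$
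*in which each action has at most four successors. Every universal MDP has size*
$$\Omega\!\left(k\Lambda+\Lambda^2/H\right).$$

When $H\ge\Lambda^\delta$, the factor $\Lambda^{9/\log H}$ is at most $2^{9/\delta}$. The two bounds then match for fixed $k$ and $\delta$. When $H\ge\Lambda$, they match for all $k$.

### 4.1 Subdivision-Based Construction

We build gadgets that locate the maximum of a parabola. We compose them to gain precision and amplify them to undo the discount.

Given prizes $p=(p_0,p_1,p_2)\in\mathbb R^3$, toss two independent coins with biases $t$ and $t'$, and pay $p_l$ if $l$ heads appear. The expected prize is
$$\beta_p(t,t')=p_0+(p_1-p_0)(t+t')-(2p_1-p_0-p_2)\,tt'.$$
Call $p$ *concave* if $2p_1\ge p_0+p_2$.

For $0\le j<N$, consider the cell $[j/N,(j+1)/N]$. Let $t$ be its endpoint with even numerator and $t'$ its other endpoint. Define
$$p^{j,N}=\big(\beta_p(t,t),\ \beta_p(t,t'),\ \beta_p(t',t')\big),\qquad S_N(p)=\max_j p^{j,N},$$
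where the maximum is coordinatewise. The map $S_N$ is monotone, and $S_N(c\mathbf1+\theta p)=c\mathbf1+\theta S_N(p)$ for $\theta\ge0$.

**Lemma 4.** *We have $S_{KN}(p)=\max_jS_N(p^{j,K})$. If $p$ is concave, then every $p^{j,K}$ is concave, one of them equals $S_K(p)$, and $S_N(S_K(p))=S_{KN}(p)$.*

The proof is in Section A.

A *gadget* is an acyclic piece of an MDP with zero features, three entry states and three exit ports. Once we assign values $p$ to the ports, the equation $V_s=\gamma\max_a\mathbb E V_{s'}$ determines all other values. A gadget is an *$(N,G)$-splitter* if its entry values are $G\,S_N(p)$ for every concave $p$. We call $G$ its *gain*.

**Lemma 5.**

1. *There is a $(2,\gamma)$-splitter of size $6$.*
2. *(Composition) A $(K,G)$-splitter and an $(N,G')$-splitter give a $(KN,GG')$-splitter whose size is the sum of their sizes.*
3. *(Amplification) Let $K\ge2$ and $0<G\le1$. An $(N,G)$-splitter of size $n$ gives a $(KN,\gamma/Z)$-splitter of size $K(n+3)$, where $1\le Z\le1+\frac2K(\frac1G-1)$.*

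*In all gadgets built by these rules, each action has at most four successors.*

*Proof.* For part 1, give entry $l$ two actions $j=0,1$. Action $j$ exits through the lottery that defines $p_l^{j,2}$. For part 2, replace the ports of the second splitter by the entries of the first, and apply Lemma 4.

For part 3, fix a cell $j$ of length $1/K$. Generate its three lotteries by comparing the biases with the same two independent uniform variables. If neither variable falls in the cell, the three outcomes agree. So, with $\theta=1-(1-1/K)^2\le2/K$,
$$p^{j,K}=(1-\theta)c_j\mathbf1+\theta\tilde p^{\,j}.$$
Here $c_j$ and the three coordinates of $\tilde p^{\,j}$ are values of lotteries over the ports, with probabilities that do not depend on $p$. The triple $\tilde p^{\,j}$ is concave because $p^{j,K}$ is.

Take one copy of the given splitter for each $j$. Redirect the transitions into its ports through the lotteries $\tilde p^{\,j}$; this adds no time step. Put $Z=1-\theta+\theta/G$, and create three new entries with $K$ actions each. Action $j$ at entry $l$ moves to entry $l$ of copy $j$ with probability $\theta/(GZ)$. Otherwise it exits through the lottery $c_j$. Its value is
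$$\frac\gamma Z\Big((1-\theta)c_j+\theta S_N(\tilde p^{\,j})_l\Big)=\frac\gamma Z\,S_N(p^{j,K})_l.$$
Maximizing over $j$ and applying Lemma 4 proves part 3.

Finally, all three rules preserve the following property: each action has at most four successors, and an action that can exit has at most one successor that is not a port. $\square$

*Proof of Theorem 2 (upper bound):* Call $\ln(1/G)$ the *loss* of a splitter. Put $\lambda=\ln(1/\gamma)\le2/H$ and $r=\lceil H\rceil\le3H/2$, so that $r\lambda\le3$.

Start with a splitter of size $n\ge6$ and loss at most $2\lambda$. A *round* with integer parameter $q\le r$ composes $q$ copies of it and then amplifies with $K=272q$. After composition, the loss is $c\le2q\lambda\le6$, so $e^c-1\le68c$. After amplification, the loss is at most
$$\lambda+\frac2{272q}\cdot68\cdot2q\lambda=2\lambda.$$
Rounds can therefore be repeated. Each multiplies $\log N$ by at least $q$, and gives size $272q(qn+3)\le2^9q^2n$.

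We now build a splitter with $N\ge1/\epsilon$ and $G\ge e^{-6}$. If $\Lambda\le r$, compose $\lceil\Lambda\rceil$ copies of the splitter in part 1. This has size $O(\Lambda)$.

Otherwise, let $d\ge1$ satisfy $r^d<\Lambda\le r^{d+1}$. Starting from part 1, run $d-1$ rounds with $q=r$ and one round with $q=\lceil\Lambda/r^d\rceil$. The product of these parameters lies in $[\Lambda/r,2\Lambda/r]$. Then compose $r$ copies of the result. This gives $\log N\ge\Lambda$ and loss at most $6$. Since $d<\log\Lambda/\log H$, the size is at most
$$6r\cdot2^{9d}(2\Lambda/r)^2\le24\,\Lambda^{2+9/\log H}/H.$$

Take one copy of this splitter for each $i=1,\dots,k$. Make its ports absorbing states with features $0$, $(\mathbf e_0+\mathbf e_i)/2$ and $\mathbf e_i$. Their values $p=(0,z_i,2z_i-1)$ form a concave triple, and
$$\beta_p(t,t)=z_i^2-(t-z_i)^2.$$
Start at entry $0$ of a uniformly random copy. Each $z_i$ is within $1/N$ of a grid point with even numerator. Hence $0\le\frac Gk\sum_iz_i^2-h(w)\le G/N^2\le G\epsilon$, and Lemmas 1 and 2 apply. $\square$

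### 4.2 Trading Size against Horizon

A universal MDP must penalize errors in the weights at $\Omega(\Lambda)$ different scales. Roughly speaking, we show that a state-action pair with average discounted occupancy $d$ can account for only $O(\sqrt d)$ scales on average. The occupancies sum to $H$, so $n$ pairs account for $O(\sqrt{nH})$ scales. The precise statement follows, and its proof is in Section A.

**Lemma 6.** *If an MDP of size $n$ satisfies $A<\ell\le1/8$, then*
$$nH\ge10^{-5}\,\frac{k\epsilon}{\ell^2}\,\ln^2\frac1{8\ell}.$$

*Proof of Theorem 2 (lower bound):* By (2), Lemma 6 applies with $\ell=1700\sqrt{k\epsilon}$. It gives $n=\Omega(\Lambda^2/H)$.

There are at most $2^n$ deterministic stationary policies. Their regions of optimality cover $W$, and each region has $k$-dimensional volume at most $A^k$. Thus $n\ge k\log(2/A)\ge k\Lambda/5$. $\square$

## 5 Demonstrations using a Deterministic MDP

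**Theorem 3.** *Let $\gamma\in[1/2,1)$ and $E=\sqrt\Lambda+\Lambda/\log(H\Lambda)$. There is a deterministic universal MDP of size $k\,2^{O(E)}$. Every deterministic universal MDP has size $2^{\Omega(E)}$.*

Without lotteries, the parabola must be traced by the paths of a graph. We label each edge $e$ with a pair $(a_e,b_e)$, and each path with the sum $(a,b)$ of its edge labels.

**Lemma 7.** *For all integers $m,B\ge1$, there are an integer $N$ with $B^m\le N\le(2^{m+6}B)^m$ and a layered directed graph, with a source and a sink, such that:*

1. *There are at most $4^{m+1}$ layers of edges and at most $2^{O(m)}B^2$ edges.*
2. *All labels are multiples of $4^{-m}$, with $|a_e|\le N$ and $|b_e|\le3N^2$.*
3. *Every source-sink path has $b\ge a^2$. For every integer $0\le t<N$, some source-sink path has label $(t,t^2)$.*

We prove Lemma 7 and Theorem 3 in Section B. The lemma also improves the $O(\log^3n)$-bit weights of [16].

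**Corollary 1.** *There are acyclic graphs with $n$ edges whose parametric shortest path length has $n^{\Omega(\log n)}$ linear pieces, and whose edge lengths have integer coefficients of $O(\log^2n)$ bits. This bit length is optimal up to a constant factor.*

*Proof.* Take $B=2^m$, and give edge $e$ the length $4^m(b_e-2xa_e)$. At an integer $x=t\in[0,N)$, the shortest paths are exactly those with label $(t,t^2)$. This gives at least $2^{m^2}$ pieces, with $2^{O(m)}$ edges and $O(m^2)$ bits.

Conversely, distinct pieces have distinct slopes, and $\tau$-bit integer coefficients allow only $O(n2^\tau)$ slopes. $\square$

## 6 Discussion

One demonstration in a small, fixed environment can make the maxmin policy nearly optimal in every other environment. At a fixed discount factor and for a fixed number of features, random transitions reduce the required size from $(1/\epsilon)^{\Theta(1/\log\log(1/\epsilon))}$ to a power of $\log(1/\epsilon)$.

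Two gaps remain. For fixed $\gamma$, we only place that power between $2$ and $2+9/\log H$. We also do not know whether the lower bounds $\Lambda^2/H$ and $2^{\Omega(E)}$ can be multiplied by $k$. Our environments are synthetic and we assume that the expert's feature vector is known. It would be useful to learn what survives when the designer is restricted to planar gridworlds.

# Supplementary Material

## A Missing Proofs from Section 4

*Proof of Lemma 4:* A symmetric function that is affine in each of its two arguments is determined by its values at $(0,0)$, $(0,1)$ and $(1,1)$. So if $t$ and $t'$ are the even and odd endpoints of cell $j$ of length $1/K$, then
$$\beta_{p^{j,K}}(u,u')=\beta_p\big(t+u(t'-t),\ t+u'(t'-t)\big).$$
This substitution sends $i/N$ to $(KtN\pm i)/(KN)$. The new numerator has the parity of $i$, because $Kt$ is even. Subdividing in two stages therefore produces exactly the triples $p^{j',KN}$, which proves the first claim. The substitution also multiplies $2p_1-p_0-p_2$ by $K^{-2}$, so it preserves concavity.

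Now let $p$ be concave, and let $t^*$ maximize $f(t)=\beta_p(t,t)$ on $[0,1]$. On this interval, $f$ is a nonincreasing function of $|t-t^*|$. Moreover,
$$\beta_p(t,t')=f\Big(\frac{t+t'}2\Big)+\frac{2p_1-p_0-p_2}{4}(t-t')^2.$$
A cell containing $t^*$ contains a nearest even grid point, a nearest odd grid point and a nearest cell midpoint. It therefore maximizes all three coordinates of $p^{j,K}$ at once. The last claim follows from the first claim and the monotonicity of $S_N$. $\square$

**The maximal inequality** For a finite positive measure $\nu$ on $\mathbb R$ with total mass $\|\nu\|$, let $\mathcal M\nu(x)$ be the supremum of $\nu(I)/|I|$ over intervals $I$ of positive length that contain $x$. We identify a nonnegative function with the measure that has it as density.

**Theorem 4 (Hardy–Littlewood; see [18]).** *For all $t>0$, we have $|\{x:\mathcal M\nu(x)>t\}|\le2\|\nu\|/t$.*

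If $\mathcal M\nu\cdot\mathcal M\nu'>t$, then for every $u>0$ either $\mathcal M\nu>u$ or $\mathcal M\nu'>t/u$. Optimizing over $u$, the set where this product exceeds $t$ has measure at most $4\sqrt{\|\nu\|\|\nu'\|/t}$. Integrating against $dt/(1+t)$ gives
$$\int_{\mathbb R}\ln\big(1+\mathcal M\nu(x)\,\mathcal M\nu'(x)\big)\,dx\le4\pi\sqrt{\|\nu\|\,\|\nu'\|}.\tag{3}$$

*Proof of Lemma 6:* By Lemma 3, we may choose an axis line with $\sum_{s,a}\sigma_s\le2n/k$. Put $c=\epsilon/(64\ell^2)$.

**Every scale is penalized.** By (1) and monotonicity, $\psi(u)-\psi(y)\ge\epsilon(u-y)/(2\ell^2)$ for points of $[-1,0]$ with $u-y\ge\ell$. Integrating over the right half of $[y,x]$ gives
$$\rho(y,x)\ge\frac{\epsilon(x-y)^2}{8\ell^2}\qquad\text{when }x-y\ge2\ell.$$
Fix $x\in[-1/2,0]$. For $r\in[4\ell,1/2]$, applying this bound to $y\in[x-r,x-r/2]$ gives
$$\int_{x-r}^x\rho(y,x)\,dy\ge cr^3.\tag{4}$$

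**Splitting the penalty among state-action pairs.** Let $Q_{sa}$ be the optimal action value, and put $g_{sa}=V_s-Q_{sa}\ge0$. For $y\in[-1,0]$, define
$$d_{sa}(y)=\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi_y}[s_t=s,\ a_t=a],$$
and set $d_{sa}=0$ elsewhere. Then $\sum_{s,a}\|d_{sa}\|=H$, and $d_{sa}(y)>0$ implies $g_{sa}(y)=0$. Telescoping the Bellman equations along $\pi_y$ gives
$$\rho(y,x)=\sum_{s,a}d_{sa}(y)\,g_{sa}(x).$$
Put
$$X_{sa}(r)=\frac{g_{sa}(x)}{cr^3}\int_{x-r}^xd_{sa}(y)\,dy.$$
By (4), $\sum_{s,a}X_{sa}(r)\ge1$, and hence also $\sum_{s,a}\min\{1,X_{sa}(r)\}\ge1$. Integrating over scales,
$$\ln\frac1{8\ell}\le\sum_{s,a}\int_{4\ell}^{1/2}\min\{1,X_{sa}(r)\}\,\frac{dr}r.\tag{5}$$

**The contribution of one pair.** Let $\kappa_s$ be the measure $V_s''$ restricted to $[-1,0]$. It places at each breakpoint the jump in slope there, and $\|\kappa_s\|\le\sigma_s$.

If $g_{sa}(x)=0$, or if $g_{sa}$ has no zero in $[-1,x]$, then $X_{sa}$ vanishes. Otherwise, let $x-\delta$ be the last zero before $x$. Then $X_{sa}(r)=0$ for $r\le\delta$.

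The convex function $Q_{sa}$ touches $V_s$ from below at $x-\delta$. A subgradient $\zeta$ of $Q_{sa}$ at that point is therefore also a subgradient of $V_s$. It follows that
$$g_{sa}(x)\le V_s(x)-V_s(x-\delta)-\zeta\delta\le\delta\,\kappa_s([x-\delta,x])\le\delta^2\mathcal M\kappa_s(x).$$
Thus $X_{sa}(r)\le Y\delta^2/r^2$, where $Y=\mathcal M\kappa_s(x)\,\mathcal Md_{sa}(x)/c$. The pair contributes to (5) at most
$$\int_\delta^\infty\min\Big\{1,\frac{Y\delta^2}{r^2}\Big\}\frac{dr}r=\frac12\int_0^Y\min\{1,u\}\frac{du}u\le\ln(1+Y).$$

**Summing up.** Integrate (5) over $x\in[-1/2,0]$. By (3) and the Cauchy–Schwarz inequality,
$$\frac12\ln\frac1{8\ell}\le4\pi\sum_{s,a}\sqrt{\frac{\sigma_s\|d_{sa}\|}c}\le4\pi\sqrt{\frac{2nH}{ck}}.$$
Substituting the value of $c$ and using $8192\pi^2<10^5$ completes the proof. $\square$

## B Missing Proofs from Section 5

*Proof of Lemma 7:* For $0\le l\le m$, put $B_l=2^{m-l}B$. Define $\Delta_m=1$ and $\Delta_{l-1}=64B_l\Delta_l$, and set $N=\Delta_0$. Then $N$ lies in the stated range.

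A *digit string* of length $l$ is a sequence of integers $d=(d_1,\dots,d_l)$ with $0\le d_j<B_j$. Write $t(d)=\sum_jd_j\Delta_j$ and $|d|=\sum_jd_j$. Distinct strings of length $l$ give distinct multiples $t(d)$ of $\Delta_l$.

For each integer $\alpha$ with $|\alpha|\le\Delta_l$, we construct a layered graph $\Gamma_l(\alpha)$. Each vertex layer is a copy of $\{0,\dots,B_0-1\}$. A path through the graph is *regular of type $(i,d)$* if it starts at $i$, ends at $i+|d|$, and has
$$a=t(d)+\alpha i,\qquad b=a^2.$$
We maintain two properties for every starting vertex $i<B_l$:

- **(P1)** For each string $d$ of length $l$, there is a regular path of type $(i,d)$.
- **(P2)** Every path from $i$ through the graph is regular or has $b-a^2\ge\Delta_l^2$.

The graph $\Gamma_0(\alpha)$ consists of the edges $i\to i$ with labels $(\alpha i,\alpha^2i^2)$. Both properties hold.

**The recursion.** Let $\Delta=\Delta_{l+1}$ and $|\alpha|\le\Delta$. Put $\alpha'=2\alpha-2\Delta$, so that $|\alpha'|\le4\Delta\le\Delta_l$. The graph $\Gamma_{l+1}(\alpha)$ consists of four parts in series:

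1. A copy of $\Gamma_l(\alpha')$, with labels multiplied by $\omega_1=1/4$.
2. A copy of $\Gamma_l(\alpha')$ with all edges reversed, and labels multiplied by $\omega_2=1/4$.
3. A layer of link edges $i'\to i'+r$, for $0\le i',r<B_{l+1}$. Such an edge has label $(0,-(u-v)^2/4)$, where $u=\alpha'i'$ and $v=2\Delta(i'+r)$.
4. A copy of $\Gamma_l(2\Delta)$, with labels multiplied by $\omega_3=1/2$.

Consider a path that starts at $i<B_{l+1}$ and uses the link $i'\to i'+r$. Reading the second copy backwards, we obtain three paths of level $l$. They start at $i$, $i'$ and $i'+r$, all of which are below $B_l$. Their shifts $\alpha'i$, $u$ and $v$ have absolute value at most $4\Delta B_{l+1}=\Delta_l/16$.

Let $(a_j,b_j)$, for $j=1,2,3$, be their labels before scaling. Then $a=\sum_j\omega_ja_j$, and the variance identity gives
$$b-a^2=\sum_j\omega_j(b_j-a_j^2)+\sum_{j<j'}\omega_j\omega_{j'}(a_j-a_{j'})^2-\frac{(u-v)^2}4.\tag{6}$$
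All terms of the two sums are nonnegative, and the subtracted term is at most $\Delta_l^2/256$. There are three cases.

- *One of the three paths is not regular.* By (P2), the first sum is at least $\Delta_l^2/4$.
- *All three are regular, but their digit strings are not all equal.* Two of the $a_j$ then differ by at least $7\Delta_l/8$, so the second sum is at least $\Delta_l^2/32$.
- *All three are regular with the same string $d$.* The first two paths meet, so $i+|d|=i'+|d|$ and $i=i'$. Hence $a_1=a_2=t(d)+u$ and $a_3=t(d)+v$, and (6) equals zero. Also $a=t(d)+r\Delta+\alpha i$, and the path ends at $i+r+|d|$. It is regular of type $(i,(d,r))$.

In the first two cases, $b-a^2\ge7\Delta_l^2/256\ge\Delta^2$. This proves (P2). By induction, the third case occurs for every $i$, $d$ and $r$, which proves (P1).

**Filling the gaps.** From vertex $0$, the graph $\Gamma_m(0)$ realizes every label $(t(d),t(d)^2)$. By mixed-radix expansion, each integer in $[0,N)$ equals $t(d)+o$ for some $d$ and one of the $64^m$ offsets
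$$o=\sum_{l=1}^m c_lB_l\Delta_l,\qquad c_l\in\{0,\dots,63\}.$$
For each offset, take a copy of $\Gamma_m(0)$ and replace each $b_e$ by $b_e+2oa_e$. Join the source to its starting vertex $0$ by an edge labeled $(o,o^2)$, and join its last layer to the sink by edges labeled $(0,0)$. This adds $o$ to $a$ and leaves $b-a^2$ unchanged. Part 3 follows.

The graph has $(3^{m+1}-1)/2+2\le4^{m+1}$ layers of edges, each with at most $64^mB_0^2$ edges. This proves part 1.

Base edges and link edges are created with integer labels. The base graphs that occur have $|\alpha|\le4\Delta_1$, so $|\alpha i|\le N/8$. All these labels therefore satisfy $|a_e|\le N$ and $|b_e|\le N^2$. Each is scaled at most $m$ times by $1/2$ or $1/4$, and $0\le o<N$. This proves part 2. $\square$

*Proof of Theorem 3 (upper bound):* Apply Lemma 7 with
$$m=\Big\lceil\min\big\{\sqrt\Lambda,\ \tfrac14\log(H\Lambda)\big\}\Big\rceil,\qquad B=\lceil2^{\Lambda/m}\rceil,$$
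so that $N\ge1/\epsilon$. Delete everything that is not on a source-sink path. Turn each vertex and each edge into a state, and identify the sink with the source.

A trajectory now consists of laps of a common length $T\le2\cdot4^{m+1}$. Its normalized value is a convex combination of weighted lap averages, in which time $\tau$ of a lap has weight
$$\chi_\tau=\frac{\gamma^\tau}{\sum_{u<T}\gamma^u}\ge\frac{\gamma^T}T.$$

Put $K=\lceil4T\gamma^{-T}\rceil$ and $t_j=j/K$. Make a copy of this system for each $1\le i\le k$ and $0\le j<K$. In copy $(i,j)$, the state of an edge $e$ that occurs at time $\tau$ of a lap is assigned the function
$$f=2t_jz_i-t_j^2+\frac1{\chi_\tau}\left(\frac{2a_e(z_i-t_j)}{KN}-\frac{b_e}{(KN)^2}\right).$$
Vertex states are assigned $f=2t_jz_i-t_j^2$.

As an affine function of $w_i$, the expression in parentheses has coefficients of absolute value at most $4/K\le\chi_\tau$. Hence $f=\xi_0+\xi_1w_i$ with $|\xi_0|,|\xi_1|\le2$. Give the state the features
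$$\Big(\frac13+\frac{\xi_0}{12}\Big)\mathbf e_0+\Big(\frac13+\frac{\xi_1}{12}\Big)\mathbf e_i.$$
Both coordinates lie in $[1/6,1/2]$, and the reward is $(1+w_i)/3+f/12$.

Consider a lap with label $(a,b)$, and put $t=t_j+a/(KN)$. The weighted average of $f$ over the lap is
$$z_i^2-(z_i-t)^2-\frac{b-a^2}{(KN)^2}.$$
By Lemma 7, this never exceeds $z_i^2$. For a suitable $j$ and a suitable lap, it is at least $z_i^2-1/N^2$.

Add $k$ equally likely start states with zero features. At start state $i$, action $j$ leads to the source of copy $(i,j)$. The hypothesis of Lemma 2 holds with $G=\gamma/12$, so the MDP is universal.

Its size is $kK2^{O(m)}B^2$, and $\log K=O(m+4^m/H)$. Our choice of $m$ gives $m=O(\sqrt\Lambda)$, $4^m/H\le4\sqrt\Lambda$ and $\Lambda/m=O(E)$. The size is therefore $k\,2^{O(E)}$. $\square$

*Proof of Theorem 3 (lower bound):* Consider a deterministic MDP of size $n$ on any axis line, with $x\in[-1,1]$. It has at most $n$ states. Let $F_t(u,v)$ be the largest normalized discounted reward of a $t$-step walk from $u$ to $v$, as a function of $x$. Pairs with no such walk are omitted. We have
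$$F_{t+t'}(u,v)=\max_{v'}\big[F_t(u,v')+\gamma^tF_{t'}(v',v)\big].$$
A sum or maximum of convex piecewise linear functions of one variable has no more pieces than its arguments have in total. The functions $F_0$ and $F_1$ are affine. By induction, $F_t(u,v)$ has at most $(2n)^j$ pieces whenever $t\le2^j$. We use this bound in two ways.

First, an optimal deterministic stationary policy follows a path and then repeats a cycle. Hence
$$h=\sum_uD(u)\max_{v,\ 0\le t<n,\ 1\le t'\le n}\left[F_t(u,v)+\frac{\gamma^tF_{t'}(v,v)}{1-\gamma^{t'}}\right].$$
This function has at most $2n^4(2n)^{\lceil\log n\rceil}\le(2n)^{\log n+5}$ pieces. A policy that is optimal at an interior point of a piece is optimal on the whole piece.

Second, let $T=\lceil H\ln(2/\epsilon)\rceil$. The optimal $T$-step value $\sum_uD(u)\max_vF_T(u,v)$ has at most $(2n)^{\log T+5}$ pieces. On each piece, a single $T$-step policy is optimal. Rewards lie in $[-1,1]$, so any continuation of that policy is within $2\gamma^T\le\epsilon$ of optimal on the whole piece.

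In both cases, every piece has length at most $A$. If the MDP is universal, (2) gives
$$\big(\log\min\{n,T\}+5\big)\log(2n)\ge\log(2/A)\ge\Lambda/5.$$
Since $\log T=O(\log(H\Lambda))$, we obtain both $\log n=\Omega(\sqrt\Lambda)$ and $\log n=\Omega(\Lambda/\log(H\Lambda))$. Thus $n=2^{\Omega(E)}$. $\square$
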